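\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\F}{{}_1F_1}

\begin{document}

\begin{center}
{\Large\bf Zeros of Peak Pattern Polynomials and\\[6pt]
the Confluent Hypergeometric Functions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}:
Fu and Li divided the exterior peaks of a permutation into those of pattern 132 and those of pattern 231. We ask whether the resulting polynomials are real-rooted, as the classical peak polynomials are. Over alternating permutations, we prove that all zeros are real and simple. Over all permutations of a large length, a positive proportion of the zeros are nonreal. The first result comes from an inequality for the zeros of the confluent hypergeometric function, which we prove by a maximum principle in the parameter. The same inequality shows that the $n$th cumulant of the beta distribution with parameters $a$ and $\theta-a$, as a polynomial in $a$, has $n$ simple zeros in $[0,\theta]$ for every $\theta>0$. This gives a continuous family of real-rooted hook length polynomials joining the Eulerian polynomials to the Narayana polynomials.

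\section{Introduction}

In this paper, we study the zeros of the polynomials that count exterior peaks according to their patterns. These zeros behave quite differently over alternating permutations and over all permutations. In the alternating case they are governed by a property of the confluent hypergeometric function which appears to be new.

Let $\pi=\pi_1\pi_2\cdots\pi_n$ be a permutation of $[n]=\{1,2,\ldots,n\}$, and put $\pi_0=0$. An exterior peak is an index $1\le i\le n-1$ with $\pi_{i-1}<\pi_i>\pi_{i+1}$. Following Fu and Li \cite{FL}, it has pattern 132 if $\pi_{i-1}<\pi_{i+1}$, and pattern 231 otherwise. Up to conventions at the ends, these are the rising and falling maxima of Carlitz and Scoville \cite{CS}. For example, in $6273514$ the indices $1$ and $3$ have pattern 132 and the index $5$ has pattern 231. Let $ep_1(\pi)$ and $ep_2(\pi)$ count the two kinds, and write
\[
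T_n(x,y)=\sum_{\pi\in\mathfrak S_n}x^{ep_1(\pi)}y^{ep_2(\pi)}.
\]
The second formula below also counts occurrences of the consecutive pattern 231, and in that form it is due to Elizalde and Noy \cite{EN}.

\begin{thm}[Fu--Li {\cite[Corollary 4.1]{FL}}]\label{FLall}
Let $E(x,t)=1-\int_0^te^{(x-1)s^2/2}\,ds$. Then
\[
\sum_{n\ge0}T_n(x,1)\frac{t^n}{n!}=\frac{e^{(x-1)t^2/2}}{E(x,t)},
\qquad
\sum_{n\ge0}T_n(1,x)\frac{t^n}{n!}=\frac{1}{E(x,t)}.
\]
\end{thm}

An alternating permutation $\pi_1>\pi_2<\pi_3>\cdots$ of $[n]$ has exactly $\lfloor n/2\rfloor$ exterior peaks, so one variable records both patterns. Let $T^A_n(x)$ be the sum of $x^{ep_1(\pi)}$ over these permutations. For $n\ge2$, the exponent is one more than the number of ascents of the word $\pi_2\pi_4\pi_6\cdots$. For example,
\begin{align*}
T^A_4(x)&=2x+3x^2, & T^A_6(x)&=8x+38x^2+15x^3,\\
T^A_5(x)&=8x+8x^2, & T^A_7(x)&=48x+176x^2+48x^3.
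\end{align*}
With $(a)_n=a(a+1)\cdots(a+n-1)$, the confluent hypergeometric function is
\[
\F(a;\theta;z)=\sum_{n\ge0}\frac{(a)_n}{(\theta)_n}\frac{z^n}{n!}.
\]
We state the next result after applying Kummer's transformation $\F(a;\theta;z)=e^z\,\F(\theta-a;\theta;-z)$ to its denominator.

\begin{thm}[Fu--Li {\cite[Theorem 1.10]{FL}}]\label{FLalt}
Let $a=\frac{x}{2(x-1)}$ and $z=\frac{1-x}{2}t^2$. Then
\[
\sum_{n\ge0}T^A_n(x)\frac{t^n}{n!}=\frac{1+t\,\F(a;\frac32;z)}{\F(a;\frac12;z)}.
\]
\end{thm}

When patterns are ignored, peak polynomials are real-rooted; see Warren and Seneta \cite{WS} and Ma \cite{Ma}. Alexandersson \cite{Al} recently showed that the refinement by the values of the peaks is stable. To our knowledge, the zeros of the refinement by patterns have not been considered. Our main result settles the alternating case.

\begin{thm}\label{main}
For $n\ge2$, the zeros of $T^A_n(x)$ are simple. They are $0$ and $\lfloor n/2\rfloor-1$ negative numbers.
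\end{thm}

Consequently, the coefficients of $T^A_n(x)$ are log-concave and unimodal, and the number of exterior peaks of either pattern in a random alternating permutation is distributed as a sum of independent Bernoulli variables.

The homogeneous part of highest degree in $T_{2n}(x,y)$ counts the alternating permutations. One might therefore hope to obtain Theorem \ref{main} from the stability of $T_n(x,y)$. However, stability fails for all large $n$.

\begin{thm}\label{nonreal}
There is a constant $c>0$ such that, for all sufficiently large $n$, each of $T_n(x,1)$ and $T_n(1,x)$ has at least $cn$ nonreal zeros.
\end{thm}

For odd $n$, Theorem \ref{main} is the case $\theta=\frac12$ of a more general statement. Fix $\theta>0$ and define polynomials $K_n(a)$ by
\[
\log\F(a;\theta;z)=\sum_{n\ge1}K_n(a)\frac{z^n}{n!}.
\]
For $0<a<\theta$, these are the cumulants of the beta distribution with parameters $a$ and $\theta-a$. Byrnes, Jiu, Moll and Vignat \cite{BJMV} expressed them as power sums over the zeros of $\F$ and gave linear and quadratic recurrences for them.

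\begin{thm}\label{cumulant}
For $\theta>0$ and $n\ge2$, the polynomial $K_n(a)$ has degree $n$, and its zeros are simple. They are $0$, $\theta$ and $n-2$ points of the interval $(0,\theta)$.
\end{thm}

This theorem has a combinatorial form. For a binary tree $T$, let $\ell(T)$ be the number of vertices without a left child, and let $h_v$ be the number of vertices in the subtree rooted at $v$. Summing over binary trees with $n$ vertices, define
\[
N_n(x;\theta)=\sum_Tx^{\ell(T)}\prod_{v\in T}\frac1{h_v+\theta}.
\]

\begin{cor}\label{hook}
For $\theta>0$ and $n\ge1$, the polynomial $N_n(x;\theta)$ has $n$ simple real zeros.
\end{cor}

Note that $n!\,N_n(x;0)$ is the Eulerian polynomial, while $\theta^nN_n(x;\theta)$ tends to the Narayana polynomial as $\theta\to\infty$. The real-rootedness of these two families is classical \cite{Fr,Br}, and they are the two limiting cases of Corollary \ref{hook}. A different, discrete interpolation between them was introduced by Lin, Ma, Ma and Zhou \cite{LMMZ}.

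Theorems \ref{main} and \ref{cumulant} both rest on the following result. Powers and arguments take their principal values.

\begin{thm}\label{tails}
Let $\theta>0$, and let $a$ be a complex number with $\Re a<\theta/2$. The zeros of $\F(a;\theta;z)$ in the open upper half-plane, if any, can be listed so that
\begin{equation}\label{order}
|z_1|\le|z_2|\le\cdots\qquad\text{and}\qquad 0<\arg z_1<\arg z_2<\cdots<\frac\pi2.
\end{equation}
For every real $\sigma>1$, the sums $S_j=\sum_{k\ge j}z_k^{-\sigma}$ then satisfy
\begin{equation}\label{decrease}
|S_1|\ge|S_2|\ge|S_3|\ge\cdots.
\end{equation}
\end{thm}

Since $S_{j+1}=S_j-z_j^{-\sigma}$, the inequalities \eqref{decrease} are equivalent to
\begin{equation}\label{half}
\Re\,(z_j^{\sigma}S_j)\ge\frac12\qquad\text{for all }j.
\end{equation}
Thus the first zero determines the argument of $S_1$ to within $\pi/2$, even when many zeros make contributions of nearly the same size.

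Zero-free regions for $\F$ with real parameters were obtained by Saff and Varga \cite{SV} and by Boussaada, Mazanti and Niculescu \cite{BMN}. They use the Green transform of Hille \cite{Hi}, as does our Lemma \ref{green}. For $a=1$ and $\theta=3$, the ordering \eqref{order} appears in Hassen and Nguyen \cite{HN}. Sums over the poles of a generating function are a familiar way to locate the zeros of the Eulerian polynomials; see \cite{WZ} for a recent use. There the poles form an arithmetic progression. In our setting they are not explicit, and Theorem \ref{tails} takes the place of a formula for them.

Section \ref{seczeros} contains the proof of Theorem \ref{tails}. In Section \ref{secbeta} we deduce Theorem \ref{cumulant} and Corollary \ref{hook}, and locate the zeros of $K_n(a)$. In Section \ref{secspec} we return to permutations and prove Theorems \ref{main} and \ref{nonreal}.

\section{Zeros of the confluent hypergeometric function}\label{seczeros}

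In this section, we regard the zeros as functions of a complex parameter. We first examine what happens when they approach the real or the imaginary axis. Two applications of the maximum principle then give \eqref{order} and \eqref{decrease}.

Fix $\theta>0$ and $\sigma>1$, and write
\[
M(z)=\F(a;\theta;z),\qquad b=\theta-a,\qquad \kappa=\frac\theta2-a.
\]
Let $Z(\kappa)$ be the set of zeros of $M$, and let $Z^+(\kappa)$ be the set of those with positive imaginary part. We recall from \cite[Chapter 13]{DLMF} the differential equation
\begin{equation}\label{ode}
zM''+(\theta-z)M'-aM=0,
\end{equation}
and, for $0<a<\theta$, the integral
\begin{equation}\label{betaint}
M(z)=\frac{\Gamma(\theta)}{\Gamma(a)\Gamma(b)}\int_0^1e^{zs}s^{a-1}(1-s)^{b-1}\,ds.
\end{equation}
Since $M(0)=1$, all zeros are simple by \eqref{ode}. Hence, if no point of $Z(\kappa_0)$ has modulus $R$, then for $\kappa$ near $\kappa_0$ the zeros in $|z|<R$ are given by finitely many holomorphic functions of $\kappa$, one through each point of $Z(\kappa_0)$ in this disc. We call these functions branches.

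We need some crude estimates. Below, $C$ denotes constants depending only on $\theta$ and $\sigma$. Put $\theta_0=\min(\theta,1)$. From $|(a)_n|\le2^{|a|+n}n!$, $(\theta)_n\ge\theta_0^n\,n!$ and $|(a)_n|/(\theta)_n\le(1+|a|/\theta)^n$, we get
\[
|M(z)|\le2^{|a|}e^{2|z|/\theta_0},\qquad |M(z)-1|\le e^{(1+|a|/\theta)|z|}-1.
\]
The second bound gives
\begin{equation}\label{small}
|w|^{-1}\le C(1+|\kappa|)\qquad\text{for }w\in Z(\kappa).
\end{equation}
By the first bound and Jensen's formula, $M$ has at most $C(1+|\kappa|+r)$ zeros in $|z|\le r$. Partial summation yields
\begin{equation}\label{count}
\sum_{w\in Z(\kappa),\ |w|\ge r}|w|^{-\sigma}\le C(1+|\kappa|+r)\,r^{-\sigma}\qquad(r>0),
\end{equation}
and Hadamard's theorem gives
\begin{equation}\label{hadamard}
M(z)=e^{az/\theta}\prod_{w\in Z(\kappa)}\Bigl(1-\frac zw\Bigr)e^{z/w}.
\end{equation}

Let $g(z)=e^{-z/2}M(z)$. Equation \eqref{ode} becomes
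\begin{equation}\label{odeg}
zg''+\theta g'=\Bigl(\frac z4-\kappa\Bigr)g.
\end{equation}
For any $z=re^{i\varphi}\ne0$, define
\[
\beta(\kappa,z)=\frac{\int_0^r\rho^{\theta}|g(\rho e^{i\varphi})|^2\,d\rho}{4\int_0^r\rho^{\theta-1}|g(\rho e^{i\varphi})|^2\,d\rho}.
\]
This function is positive and continuous in $(\kappa,z)$. Moreover, $4\beta$ is the mean of $\rho$ over $[0,r]$ for a weight that does not depend on $r$ and is positive almost everywhere. So $\beta$ is strictly increasing along each ray from the origin.

\begin{lem}\label{green}
Let $z=re^{i\varphi}\in Z(\kappa)$.
\begin{enumerate}
\item[(i)] The numbers $\Re z$ and $\Re\kappa$ have the same sign or both vanish. If $z$ is real, so is $\kappa$.
\item[(ii)] If $\Re\kappa>0$ and $z\in Z^+(\kappa)$, then $|\arg\kappa|<\varphi<\pi/2$ and
\begin{equation}\label{angle}
\frac{\Re\kappa}{\cos\varphi}+\frac{\Im\kappa}{\sin\varphi}=2\beta(\kappa,z).
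\end{equation}
In particular, distinct points of $Z^+(\kappa)$ have distinct arguments.
\item[(iii)] If a branch $z(\kappa)$ has a positive value at $\kappa_0$, then for $\kappa$ near $\kappa_0$ the inequality $\Im z(\kappa)>0$ implies $\Im\kappa<0$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{odeg}, the function $G(\rho)=g(\rho e^{i\varphi})$ satisfies
\[
(\rho^\theta G')'=\rho^{\theta-1}\Bigl(\frac{\rho e^{2i\varphi}}4-\kappa e^{i\varphi}\Bigr)G.
\]
Multiply by $\overline G$ and integrate over $[0,r]$. Since $G(r)=0$, we obtain
\[
\kappa e^{i\varphi}\int_0^r\rho^{\theta-1}|G|^2\,d\rho=\int_0^r\rho^\theta|G'|^2\,d\rho+\frac{e^{2i\varphi}}4\int_0^r\rho^\theta|G|^2\,d\rho.
\]
Thus $\kappa=\alpha e^{-i\varphi}+\beta e^{i\varphi}$, where $\alpha>0$ and $\beta=\beta(\kappa,z)$. That is,
\[
\Re\kappa=(\beta+\alpha)\cos\varphi,\qquad\Im\kappa=(\beta-\alpha)\sin\varphi.
\]
This proves (i) and (ii), the last assertion of (ii) being a consequence of \eqref{angle} and the monotonicity of $\beta$.

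For (iii), note that $\kappa_0$ is real. Let $x=z(\kappa_0)$ and $\dot g=\partial g/\partial\kappa$. Differentiating \eqref{odeg} in $\kappa$, we find $\bigl(z^\theta(g'\dot g-g\dot g')\bigr)'=z^{\theta-1}g^2$ for $z>0$. Integration over $[0,x]$ gives $g'(x)\dot g(x)>0$, so $z'(\kappa_0)=-\dot g(x)/g'(x)<0$. As $z(\kappa)$ is real for real $\kappa$, we have $\Im z(\kappa)=(z'(\kappa_0)+o(1))\Im\kappa$.
\end{proof}

If $\Re\kappa>0$ and $M$ has a real zero, then this zero is positive and $a$ is real, by (i). The series for $M$ then forces $a<0$. The next lemma treats this case.

\begin{lem}\label{realcase}
Let $a<0$, and let $x$ be any positive zero of $M$. Then $|w|>x$ for every nonreal zero $w$, and
\begin{equation}\label{positivity}
x^{-\sigma}+2\Re\sum_{w\in Z^+(\kappa)}w^{-\sigma}>0.
\end{equation}
\end{lem}

\begin{proof}
Let $k\ge0$ be the integer with $-k-1\le a<-k$. By \cite[Eq.~13.9.1]{DLMF}, $M$ has exactly $k+1$ positive zeros $x_1<\cdots<x_{k+1}$. It suffices to treat $x=x_{k+1}$. In terms of divided differences, put
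\[
q(z)=\frac{M(z)}{\prod_{i=1}^k(1-z/x_i)}=(-1)^kx_1\cdots x_k\,M[x_1,\ldots,x_k,z].
\]
The zeros of $q$ are $x$ and the nonreal zeros of $M$. They all have positive real part.

Let $\xi$ be real and $j\ge1$. By the mean value theorem for divided differences, there is a real $\eta$ such that, with $l=k+j$,
\[
\frac{q^{(j)}(\xi)}{j!}=(-1)^kx_1\cdots x_k\frac{M^{(l)}(\eta)}{l!}
=x_1\cdots x_k\,\frac{(-1)^k(a)_l}{l!\,(\theta)_l}\,\F(a+l;\theta+l;\eta).
\]
Since $0\le a+l<\theta+l$, the last factor either equals $1$ or is positive by \eqref{betaint}. Also $(-1)^k(a)_l\le0$, with strict inequality for $l=k+1$. Hence $q'<0$ and $q^{(j)}\le0$ on the real line. For $s\ge0$, it follows that $q(-s)\ge q(0)=1$ and
\begin{equation}\label{shifted}
\frac{q(\zeta-s)}{q(-s)}=1-\sum_{j\ge1}c_j(s)\zeta^j,\qquad c_1(s)>0,\quad c_j(s)\ge0.
\end{equation}
Taking $s=0$, we see that $\Re q(w)>q(x)=0$ whenever $w$ is nonreal and $|w|\le x$. This proves the first assertion.

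Next, choose an integer $m>\sigma$. The coefficient of $\zeta^m$ in the negative logarithm of \eqref{shifted} is positive. By \eqref{hadamard}, this means that
\[
\sum_{q(w)=0}(w+s)^{-m}>0\qquad(s\ge0).
\]
Multiply by $s^{m-\sigma-1}$ and integrate, using
\[
\int_0^\infty\frac{s^{m-\sigma-1}}{(w+s)^m}\,ds=\frac{\Gamma(m-\sigma)\Gamma(\sigma)}{\Gamma(m)}\,w^{-\sigma}.
\]
Termwise integration is justified by \eqref{count} and the bound $|w+s|\ge(|w|+s)/2$. The result is \eqref{positivity}.
\end{proof}

Zeros can escape to infinity as $\kappa$ varies. To keep them from interfering with the maximum principle, we shall subtract a small multiple of the harmonic function
\[
\Phi(z)=\Re\bigl((e^{-i\pi/4}z)^{4/3}\bigr).
\]
Note that $\Phi(z)\ge\frac12|z|^{4/3}$ for $0\le\arg z\le\pi/2$.

\begin{thm}\label{monotone}
If $\Re\kappa>0$ and $z,w\in Z^+(\kappa)$ satisfy $\arg z<\arg w$, then $|z|\le|w|$.
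\end{thm}

\begin{proof}
Fix $\varepsilon>0$. For $\Re\kappa>0$, let $v(\kappa)$ be the supremum of $0$ and the numbers
\begin{equation}\label{pair}
\log|z/w|-\varepsilon\Phi(z),\qquad z,w\in Z^+(\kappa),\quad\arg z<\arg w.
\end{equation}
Call such a pair $(z,w)$ active if the number \eqref{pair} is positive. By \eqref{small}, an active pair satisfies
\[
|w|<|z|,\qquad\tfrac12\varepsilon|z|^{4/3}<\log|z|+\log\bigl(C(1+|\kappa|)\bigr).
\]
So active pairs stay bounded when $\kappa$ is bounded. Likewise, $v(\kappa)=O(\log(2+|\kappa|))$.

Fix $\kappa_0$ with $\Re\kappa_0\ge0$. Near $\kappa_0$, the active pairs lie on finitely many branches. Suppose that two branches $z(\kappa)$ and $w(\kappa)$ form an active pair along a sequence $\kappa\to\kappa_0$, and let $z_0$ and $w_0$ be their values at $\kappa_0$. Since $\Phi(z_0)>0$, we have
\[
|w_0|<|z_0|,\qquad0\le\arg z_0\le\arg w_0\le\pi/2.
\]
Along the sequence, put $\varphi=\arg z$ and $\psi=\arg w$, so that $0<\varphi<\psi<\pi/2$. By \eqref{angle},
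\begin{equation}\label{difference}
2\beta(\kappa,z)-2\beta(\kappa,w)=\Bigl(\frac1{\cos\varphi}-\frac1{\cos\psi}\Bigr)\Re\kappa+\Bigl(\frac1{\sin\varphi}-\frac1{\sin\psi}\Bigr)\Im\kappa.
\end{equation}
The first term on the right is negative. If $z_0$ and $w_0$ lie on the same ray, then the left side has a positive limit. This rules out two cases.

\smallskip
\noindent{\bf Case 1.} $\Re\kappa_0=0$. By Lemma \ref{green}(i), both $z_0$ and $w_0$ lie on the positive imaginary axis. The second term on the right of \eqref{difference} tends to $0$, a contradiction.

\smallskip
\noindent{\bf Case 2.} $\Re\kappa_0>0$ and $z_0$ is real. By Lemma \ref{realcase}, $w_0$ is real as well. By Lemma \ref{green}(iii), the second term on the right of \eqref{difference} is eventually negative, again a contradiction.

\smallskip
Therefore $\Re\kappa_0>0$ and $z_0,w_0\in Z^+(\kappa_0)$, and Lemma \ref{green}(ii) gives $\arg z_0<\arg w_0$. These conditions persist in a neighborhood of $\kappa_0$.

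We have shown that $v$ vanishes near each point of the imaginary axis, and that in the open half-plane it is locally the maximum of finitely many harmonic functions. For $\delta>0$, the function $v(\kappa)-\delta\Re\sqrt\kappa$ is thus subharmonic, has nonpositive boundary values, and tends to $-\infty$ at infinity. So it is nonpositive. Letting $\delta\to0$ gives $v=0$, and letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tails}]
List $Z^+(\kappa)$ by modulus, breaking ties by argument. Then \eqref{order} follows from Theorem \ref{monotone} and Lemma \ref{green}(ii). For $z\in Z^+(\kappa)$, put
\[
H(\kappa,z)=\frac12+\sum_{\substack{w\in Z^+(\kappa)\\ \arg w>\arg z}}\Bigl(\frac zw\Bigr)^\sigma.
\]
In view of \eqref{half}, we must show that $\Re H\ge0$. By Theorem \ref{monotone} and \eqref{count},
\begin{equation}\label{Hbound}
|H(\kappa,z)|\le C(1+|\kappa|+|z|).
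\end{equation}
Fix $\varepsilon>0$. For $\Re\kappa>0$, let $v(\kappa)$ now be the supremum of $0$ and the numbers
\[
-\Re H(\kappa,z)-\varepsilon\Phi(z),\qquad z\in Z^+(\kappa).
\]
Call $z$ active if this number is positive. By \eqref{Hbound}, active zeros stay bounded when $\kappa$ is bounded, and $v(\kappa)=O(1+|\kappa|)$.

We claim that $v$ is subharmonic. Fix $\kappa_0$ with $\Re\kappa_0>0$. Near $\kappa_0$, the active zeros lie on finitely many branches $z(\kappa)$ whose values $z_0=z(\kappa_0)$ have $\Im z_0\ge0$. There are two cases.

\smallskip
\noindent{\bf Case 1.} $z_0$ is real. Let $\kappa\to\kappa_0$ through values with $z(\kappa)\in Z^+(\kappa)$, and consider the sum defining $H(\kappa,z(\kappa))$. By \eqref{count}, the terms with $|w|\ge R$ contribute $O(R^{1-\sigma})$ for large $R$, uniformly in $\kappa$. Every branch through a point of $Z^+(\kappa_0)$ eventually occurs in the sum, because $\arg z(\kappa)\to0$. A branch through a real zero may or may not occur, but its term has a positive limit. Hence, by Lemma \ref{realcase},
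\[
\liminf\Re H(\kappa,z(\kappa))\ge\frac12+z_0^\sigma\,\Re\sum_{w\in Z^+(\kappa_0)}w^{-\sigma}>0.
\]
So this branch is not active near $\kappa_0$.

\smallskip
\noindent{\bf Case 2.} $\varphi_0=\arg z_0>0$. We show that $H(\kappa,z(\kappa))$ is holomorphic near $\kappa_0$. Choose $R>|z_0|$ so that no point of $Z(\kappa_0)$ has modulus $R$. For $\kappa$ near $\kappa_0$, the terms with $|w|<R$ come from a fixed finite set of branches, by Lemma \ref{green}(ii). By Theorem \ref{monotone}, every $w\in Z^+(\kappa)$ with $|w|>R$ occurs in the sum and satisfies $\frac23\varphi_0<\arg w<\frac\pi2$.

Let $\mathcal L$ be the positively oriented boundary of the region $|\zeta|>R$, $\frac13\varphi_0<\arg\zeta<\frac34\pi$. There is then a constant $c>0$ such that $|\zeta-w|\ge c(|\zeta|+|w|)$ for all $\zeta\in\mathcal L$, all $w\in Z(\kappa)$ and all $\kappa$ near $\kappa_0$. Choose $0<\eta<\min(1,\sigma-1)$. By \eqref{hadamard},
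\[
\frac{M'(\zeta)}{M(\zeta)}=\frac a\theta+\sum_{w\in Z(\kappa)}\Bigl(\frac1{\zeta-w}+\frac1w\Bigr),
\qquad\Bigl|\frac1{\zeta-w}+\frac1w\Bigr|\le\frac{|\zeta|^\eta}{c\,|w|^{1+\eta}}.
\]
The sum of $|w|^{-1-\eta}$ is bounded near $\kappa_0$, by \eqref{small} and by \eqref{count} with exponent $1+\eta$. We may therefore integrate termwise to get
\[
\sum_{w\in Z^+(\kappa),\ |w|>R}w^{-\sigma}=\frac1{2\pi i}\int_{\mathcal L}\zeta^{-\sigma}\frac{M'(\zeta)}{M(\zeta)}\,d\zeta.
\]
The integral converges uniformly in $\kappa$, so it is holomorphic.

\smallskip
Thus $v$ is locally the maximum of finitely many harmonic functions, and the claim follows.

Put $\gamma=\frac\pi2-\frac\pi{2\sigma}$. If $|\arg\kappa|=\gamma$, then by Lemma \ref{green}(ii) all points of $Z^+(\kappa)$ have arguments in $(\gamma,\frac\pi2)$. Every term $(z/w)^\sigma$ then has positive real part, so $v(\kappa)=0$. Choose $\lambda>1$ with $\lambda\gamma<\pi/2$. For $\delta>0$, the function
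\[
v(\kappa)-\delta\Re(\kappa^\lambda+\kappa^{-\lambda})
\]
is subharmonic in the sector $|\arg\kappa|<\gamma$, is negative on its sides, and tends to $-\infty$ at $0$ and at infinity. So it is nonpositive, and $v=0$ in the sector. For $\gamma<|\arg\kappa|<\pi/2$, we have $v=0$ for the same reason as on the sides. Letting $\varepsilon\to0$, we conclude that $\Re H\ge0$.
\end{proof}

\section{Connection to the cumulants of the beta distribution}\label{secbeta}

In this section, we take $0<a<\theta$ and follow the first zero of $M$ as $a$ crosses this interval. Its argument moves from $0$ to $\pi$, and Theorem \ref{tails} converts this motion into sign changes of $K_n(a)$.

The function $M$ has infinitely many zeros \cite[\S13.9(i)]{DLMF}, symmetric about the real axis. By \eqref{betaint}, $M$ is positive on the real axis and has positive imaginary part for $0<\Im z\le\pi$. Hence
\begin{equation}\label{height}
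|\Im w|>\pi\qquad\text{for }w\in Z(\kappa).
\end{equation}
We list the zeros in the upper half-plane as $z_1,z_2,\ldots$ in the following way. For $a<\theta/2$ we use Theorem \ref{tails}. For $a=\theta/2$ they lie on the imaginary axis, and we order them by modulus. For $a>\theta/2$ we apply the reflection $z\mapsto-\bar z$ to the list for $\theta-a$, as Kummer's transformation allows. In all three cases $|z_j|$ is nondecreasing, $\arg z_j$ moves monotonically toward $\pi/2$ without crossing it, and \eqref{decrease} and \eqref{half} hold.

\begin{lem}\label{phase}
The function $\varphi(a)=\arg z_1$ is real analytic on $(0,\theta)$. It tends to $0$ as $a\to0$, and to $\pi$ as $a\to\theta$.
\end{lem}

\begin{proof}
For $a$ near $a_0$, the point $z_1$ lies on a branch through a zero of least modulus at $a_0$. If $a_0=\theta/2$, there is only one such zero in the upper half-plane. Otherwise these zeros have distinct arguments, and $z_1$ is the one whose argument is farthest from $\pi/2$. In either case $z_1$ stays on one branch, so $\varphi$ is real analytic.

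Since $\varphi(\theta-a)=\pi-\varphi(a)$, it remains to consider $a\to0$. Let $x_a>0$ be the solution of $M(x_a)=2$. As $M\to1$ locally uniformly, we have $x_a\to\infty$. By \eqref{betaint},
\[
M(z)-1=\frac{\Gamma(\theta)}{\Gamma(a)\Gamma(b)}\,z\int_0^1e^{zs}F_a(s)\,ds,\qquad F_a(s)=\int_s^1u^{a-1}(1-u)^{b-1}\,du.
\]
For $a\le\theta/2$, we have $\int_0^1F_a(s)\,ds\le2/\theta$ and $F_a(s)\ge\int_s^1u^\theta(1-u)^\theta\,du$. Hence the probability measure $\mu_a$ on $[0,1]$ proportional to $e^{x_as}F_a(s)\,ds$ tends to the unit mass at $1$. It follows that
\[
M(x_a+\zeta)=1+\Bigl(1+\frac\zeta{x_a}\Bigr)\int_0^1e^{\zeta s}\,d\mu_a(s)\longrightarrow1+e^\zeta
\]
locally uniformly in $\zeta$. By Hurwitz's theorem, $M$ has a zero $x_a+i\pi+o(1)$, whose argument tends to $0$. Since $z_1$ has the least argument among the zeros in the upper half-plane, $\varphi(a)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cumulant}]
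The coefficient of $z^j$ in $M$ has degree $j$ in $a$, so $K_n$ has degree at most $n$. Since $M=1$ for $a=0$ and $M=e^z$ for $a=\theta$, we have $K_n(0)=K_n(\theta)=0$. For $0<a<\theta$, the product \eqref{hadamard} gives
\[
K_n(a)=-2(n-1)!\,\Re\sum_{j\ge1}z_j^{-n}.
\]
If $\varphi(a)=k\pi/n$ for an integer $k$, then $z_1^n=(-1)^k|z_1|^n$. By \eqref{half} with $\sigma=n$,
\begin{equation}\label{sign}
(-1)^{k-1}K_n(a)\ge(n-1)!\,|z_1|^{-n}>0.
\end{equation}
By Lemma \ref{phase}, there are points $a_1<\cdots<a_{n-1}$ in $(0,\theta)$ with $\varphi(a_k)=k\pi/n$. By \eqref{sign}, $K_n$ has a zero between any two consecutive ones. Together with $0$ and $\theta$, this gives $n$ distinct zeros of a nonzero polynomial of degree at most $n$.
\end{proof}

The same argument determines where the zeros lie.

\begin{cor}
The function $\varphi$ is strictly increasing, and the $k$th smallest zero $\xi_k$ of $K_n$ in $(0,\theta)$ satisfies
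\[
\frac{k\pi}n<\varphi(\xi_k)<\frac{(k+1)\pi}n.
\]
In particular, as $n\to\infty$ the zeros of $K_n$ have limiting distribution function $\varphi/\pi$.
\end{cor}

\begin{proof}
Suppose that $a'<a''$ and $\varphi(a')>\varphi(a'')$. Choose $n$ and $k$ with $\varphi(a'')<k\pi/n<(k+1)\pi/n<\varphi(a')$. Then $n\varphi/\pi$ takes the values $1,\ldots,k,k+1,k,k+1,\ldots,n-1$ in this order. By \eqref{sign}, $K_n$ has $n$ zeros in $(0,\theta)$, which is impossible. So $\varphi$ is nondecreasing. Being analytic and nonconstant, it is strictly increasing. The inequalities now follow from $a_k<\xi_k<a_{k+1}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{hook}]
Let $p=a/\theta$ and
\[
f(z)=\frac{M'(z)}{M(z)}-p=\sum_{n\ge1}K_{n+1}(a)\frac{z^n}{n!}.
\]
Equation \eqref{ode} is equivalent to $zf'+\theta f=-z(p+f)(p-1+f)$, that is,
\[
[z^n]f=-\frac1{n+\theta}\,[z^{n-1}]\,(p+f)(p-1+f)\qquad(n\ge1).
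\]
This is the decomposition of a binary tree at its root, if a vertex $v$ has weight $-1/(h_v+\theta)$, a missing left child has weight $p$, and a missing right child has weight $p-1$. A tree with $n$ vertices has $n+1$ missing children, so
\[
K_{n+1}(a)=(-1)^nn!\,(p-1)^{n+1}N_n\Bigl(\frac p{p-1};\theta\Bigr).
\]
The $n$ zeros of $K_{n+1}$ in $[0,\theta)$ give $n$ distinct zeros of $N_n$ in $(-\infty,0]$, and $N_n$ has degree $n$.
\end{proof}

\section{Specializations to permutations}\label{secspec}

In this section, we prove the two theorems on peak patterns, starting with alternating permutations. From now on $\theta=\frac12$. Define polynomials $R_n(a)$ by
\[
\frac1{M(z)}=\sum_{n\ge0}R_n(a)z^n.
\]
Then $R_n$ has degree at most $n$, and $R_n(0)=0$ for $n\ge1$. Comparing coefficients shows that $M-M'=(1-2a)\,\F(a;\frac32;z)$. Hence, for $n\ge1$ and $a=\frac x{2(x-1)}$, Theorem \ref{FLalt} gives
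\begin{align}
T^A_{2n+1}(x)&=-\frac{(2n+1)!}{2^n\,n!}\,(1-x)^{n+1}K_{n+1}(a),\label{odd}\\
T^A_{2n}(x)&=\frac{(2n)!}{2^n}\,(1-x)^nR_n(a).\label{even}
\end{align}

The odd case is covered by Theorem \ref{cumulant}. For the even case, we write $R_n(a)$ as a weighted power sum over the zeros of $M$. With a suitable nonintegral exponent, the weights are almost constant.

Let $0<a<\frac12$ and $b=\frac12-a$. Let $U$ be Tricomi's confluent hypergeometric function, and for $0\le\arg z\le\pi$ put
\[
A(z)=z^aU(a,\theta,z),\qquad B(z)=(e^{-i\pi}z)^b\,U(b,\theta,e^{-i\pi}z).
\]
We use the following standard facts \cite[\S\S13.2, 13.4, 13.7]{DLMF}. Both $A(z)$ and $B(z)$ tend to $1$ uniformly as $z\to\infty$. The functions $z^{-a}A(z)$ and $e^zz^{-b}B(z)$ solve \eqref{ode} and have Wronskian $e^zz^{-\theta}$. Finally,
\begin{align}
\frac{M(z)}{\Gamma(\theta)}&=\frac{e^{i\pi a}}{\Gamma(b)}z^{-a}A(z)+\frac1{\Gamma(a)}e^zz^{-b}B(z),\label{connection}\\
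B(z)&=\frac1{\Gamma(b)}\int_0^\infty e^{-s}s^{b-1}\Bigl(1-\frac sz\Bigr)^{a-1}ds\qquad(\Im z>0).\label{Bint}
\end{align}

\begin{lem}\label{residue}
For $n\ge1$ and $0<a<\frac12$, we have
\[
R_n(a)=\frac{2\Gamma(b)}{\Gamma(\theta)}\,\Re\Bigl(e^{-i\pi a}\sum_{j\ge1}B(z_j)\,z_j^{-(n+1-a)}\Bigr).
\]
\end{lem}

\begin{proof}
Consider the square $|\Re z|,|\Im z|\le Y$, where $Y\to\infty$ through values with $Y-\theta\pi/2\in2\pi\mathbb Z$. On the upper half of its boundary, the ratio of the second term in \eqref{connection} to the first is
\[
\Lambda=\frac{\Gamma(b)}{\Gamma(a)}\,e^{z-i\pi a}z^{a-b}(1+o(1)).
\]
It tends to $\infty$ where $\Re z\ge\sqrt Y$, and to $0$ where $\Re z\le-\sqrt Y$. On the remaining part, $\Im z=Y$ and $\arg z\to\pi/2$, so $\arg\Lambda\to0$ by the choice of $Y$. Hence $|1+\Lambda|\ge\frac12$ for large $Y$. By conjugation, $1/M=O(Y^a)$ on the whole boundary. As $n>a$, the residue theorem applied to $z^{-n-1}/M(z)$ gives
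\[
R_n(a)=-2\Re\sum_{j\ge1}\frac{z_j^{-n-1}}{M'(z_j)},
\]
with the sum taken over the expanding squares.

Let $V=e^zz^{-b}B(z)$. By \eqref{connection}, we have $MV'-M'V=\frac{\Gamma(\theta)}{\Gamma(b)}e^{i\pi a}e^zz^{-\theta}$. At $z=z_j$ this reads
\[
-\frac1{M'(z_j)}=\frac{\Gamma(b)}{\Gamma(\theta)}\,e^{-i\pi a}z_j^aB(z_j).
\]
The formula follows, and the series converges absolutely by \eqref{count}.
\end{proof}

\begin{lem}\label{variation}
For $0<a<\frac12$, we have
\[
|B(z_1)-1|+\sum_{j\ge1}|B(z_{j+1})-B(z_j)|<\frac1{\sqrt2}.
\]
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{Bprime}
|B'(z)|\le\frac1{2|z|^2\sin\psi},\qquad\text{where }\psi=\arg z\in(0,\pi).
\end{equation}
By \eqref{Bint},
\[
z^2B'(z)=\frac{a-1}{\Gamma(b)}\int_0^\infty e^{-s}s^b\Bigl(1-\frac sz\Bigr)^{a-2}ds.
\]
If $\psi\ge\pi/2$, then $|1-s/z|\ge1$, and so $|z^2B'(z)|\le b$. If $\psi<\pi/2$, put $\gamma=\frac\pi4-\frac\psi2$ and rotate the path of integration to $\arg s=-\gamma$. There $\arg(s/z)=\gamma-\frac\pi2$, so $|1-s/z|\ge\cos\gamma$. Hence
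\[
|z^2B'(z)|\le b\,(\cos\gamma)^{a-b-3}\le\frac b{\cos^4\gamma}\le\frac b{\cos2\gamma}=\frac b{\sin\psi}.
\]
Since $b<\frac12$, this proves \eqref{Bprime}.

Integrating \eqref{Bprime} along the ray from $z_1$ to infinity, we get $|B(z_1)-1|\le1/(2\Im z_1)$. Next, join each $z_j$ to $z_{j+1}$ by a radial segment followed by an arc centered at $0$. Along the resulting path, $|z|$ is nondecreasing and $\arg z$ moves monotonically toward $\pi/2$. Therefore $\sin\arg z\ge\sin\arg z_1$ on the path, and
\[
\int\frac{|dz|}{|z|^2}\le\frac{1+\pi/2}{|z_1|}.
\]
By \eqref{Bprime} and \eqref{height}, the quantity in the lemma is at most
\[
\frac{2+\pi/2}{2\Im z_1}<\frac1\pi+\frac14<\frac1{\sqrt2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The map $x\mapsto a=\frac x{2(x-1)}$ is a bijection from $(-\infty,0]$ onto $[0,\frac12)$. Let $n\ge1$. The polynomials $T^A_{2n}$ and $T^A_{2n+1}$ are nonzero, vanish at $0$, and have degree at most $n$. By \eqref{odd} and \eqref{even}, it suffices to show that $K_{n+1}$ and $R_n$ each have $n-1$ distinct zeros in $(0,\frac12)$. For $K_{n+1}$ this is Theorem \ref{cumulant}.

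For $R_n$, take $\sigma=n+1-a$ in the definition of $S_j$. Summation by parts gives
\[
\sum_{j\ge1}B(z_j)z_j^{-\sigma}=S_1+(B(z_1)-1)S_1+\sum_{j\ge1}\bigl(B(z_{j+1})-B(z_j)\bigr)S_{j+1}.
\]
By \eqref{decrease} and Lemma \ref{variation}, the right side equals $(1+\eta)S_1$ for some $\eta$ with $|\eta|<1/\sqrt2$. Combining this with \eqref{half}, we see that
\[
W(a)=z_1^\sigma\sum_{j\ge1}B(z_j)z_j^{-\sigma}
\]
is nonzero and satisfies $|\arg W(a)|<3\pi/4$. The function $W$ is continuous, because $|B(z_j)|<2$ and \eqref{count} controls the large zeros uniformly. By Lemma \ref{residue}, $R_n(a)$ is a positive multiple of $\cos\Psi(a)$, where
\[
\Psi(a)=\pi a+(n+1-a)\varphi(a)-\arg W(a)
\]
is continuous on $(0,\frac12)$.

By Lemma \ref{phase}, the sum of the first two terms tends to $0$ as $a\to0$, and to $(n+1)\pi$ as $a\to\frac12$. Thus $\Psi<\pi$ near $0$ and $\Psi>n\pi$ near $\frac12$. So $\Psi$ takes the values $\pi,2\pi,\ldots,n\pi$ at an increasing sequence of points. The signs of $R_n$ at these points alternate, which gives the required $n-1$ zeros.
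\end{proof}

We now turn to all permutations. Here the positive pole of the generating function escapes to infinity at $x=1-\pi/2$, while some nonreal poles remain bounded. So the dominant pole has to change, and this produces nonreal zeros. The principle that zeros accumulate where dominant terms change goes back to Beraha, Kahane and Weiss; see Sokal \cite{So}.

\begin{proof}[Proof of Theorem \ref{nonreal}]
Let $f_n(x)$ be either of the two sequences of polynomials. By Theorem \ref{FLall}, the poles of $\sum f_n(x)t^n/n!$ are exactly the zeros of $E(x,\cdot)$. They are simple, since $\partial E/\partial t$ never vanishes. Let $\Omega$ be the half-plane $\Re x<1$, and let $\Omega^+$ be its part above the real axis. For $x\in\Omega$, let $\rho(x)$ be the least modulus of a zero of $E(x,\cdot)$, with $\rho(x)=\infty$ if there is none. By Hurwitz's theorem, $\rho\colon\Omega\to(0,\infty]$ is continuous. Let $\Omega_1\subseteq\Omega$ be the open set where exactly one zero has modulus $\rho(x)$. On $\Omega_1$ there is a single dominant pole, so
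\begin{equation}\label{limit}
u_n(x):=\frac1n\log\Bigl|\frac{f_n(x)}{n!}\Bigr|\longrightarrow-\log\rho(x).
\end{equation}

We claim that $\Omega_1$ is dense in the set where $\rho$ is finite. Put $\lambda=\sqrt{1-x}$ and $I(\zeta)=\int_0^\zeta e^{-s^2/2}\,ds$. The equation $E(x,t)=0$ then reads $I(\lambda t)=\lambda$. Locally, the zeros of least modulus lie on finitely many holomorphic branches. If the claim failed, two distinct branches $t_1(x)$ and $t_2(x)$ would have equal modulus on an open set, so that $t_1=\omega t_2$ for a constant $\omega\ne1$. Then $I(\omega\zeta)=I(\zeta)=\lambda$ for $\zeta=\lambda t_2(x)$. This $\zeta$ is a nonconstant function of $x$, so $I(\omega\zeta)=I(\zeta)$ identically. Differentiating at $0$ gives $\omega=1$, a contradiction.

Let $x_0=1-\pi/2$. On the positive axis, $I$ increases from $0$ to $\sqrt{\pi/2}$. Hence for $x_0<x<1$ the function $E(x,\cdot)$ has a unique positive zero $\tau(x)$, and $\tau(x)\to\infty$ as $x\to x_0$. This zero continues holomorphically to a neighborhood $\Delta\subseteq\Omega$ of $(x_0,1)$, which we choose so that $\Delta\cap\Omega^+$ is connected. Since $E(1,t)=1-t$, we have $\rho=|\tau|$ in a neighborhood of every real $x<1$ that is close enough to $1$.

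Suppose now that $f_n$ has $o(n)$ nonreal zeros along some subsequence. The polynomial $f_n$ has nonnegative coefficients with sum $n!$ and degree at most $n$, so $u_n(x)\le\max(0,\log|x|)$. A sequence of subharmonic functions on a domain that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ \cite[Theorem 4.1.9]{Ho}. The first alternative is excluded by \eqref{limit}. So along a further subsequence, $u_n\to u$ in $L^1_{\rm loc}(\Omega)$ and almost everywhere.

The Laplacian of $u_n$ has mass $o(1)$ on $\Omega^+$. By Weyl's lemma, we may take $u$ to be harmonic there. By \eqref{limit}, continuity and the density of $\Omega_1$, we have $u=-\log\rho$ at every point of $\Omega^+$ where $\rho$ is finite. In particular, $\log\rho$ is harmonic on $\Delta\cap\Omega^+$. It agrees with $\log|\tau|$ on a nonempty open subset, and hence on all of $\Delta\cap\Omega^+$. By continuity, $\rho=\tau$ on $(x_0,1)$, and so $\rho(x_0)=\infty$.

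Thus $E(x_0,t)$ is an entire function of finite order with no zeros. By Hadamard's theorem, $\log|E(x_0,t)|$ is a polynomial in the real variable $t$. But $E(x_0,0)=1$ and $E(x_0,t)\to2$ as $t\to-\infty$. This contradiction completes the proof.
\end{proof}

Our arguments treat each $n$ separately. They do not decide whether the zeros of $K_n(a)$ and $K_{n+1}(a)$ interlace, and we leave this question open.

\begin{thebibliography}{99}

\bibitem{Al} P. Alexandersson, Real-rooted Eulerian polynomials from permutations, words, and paths, arXiv:2609.07325.

\bibitem{BMN} I. Boussaada, G. Mazanti and S.-I. Niculescu, Some remarks on the location of non-asymptotic zeros of Whittaker and Kummer hypergeometric functions, arXiv:2106.03378.

\bibitem{Br} F. Brenti, Unimodal, log-concave and P\'olya frequency sequences in combinatorics, Mem. Amer. Math. Soc. 81 (1989), no.~413.

\bibitem{BJMV} A. Byrnes, L. Jiu, V.H. Moll and C. Vignat, Recursion rules for the hypergeometric zeta function, arXiv:1305.1892.

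\bibitem{CS} L. Carlitz and R. Scoville, Enumeration of permutations by rises, falls, rising maxima and falling maxima, Acta Math. Acad. Sci. Hungar. 25 (1974), 269--277.

\bibitem{EN} S. Elizalde and M. Noy, Consecutive patterns in permutations, Adv. in Appl. Math. 30 (2003), 110--125.

\bibitem{Fr} G. Frobenius, \"Uber die Bernoullischen Zahlen und die Eulerschen Polynome, Sitzungsber. Preuss. Akad. Wiss. (1910), 809--847.

\bibitem{FL} A.M. Fu and F.Z.K. Li, Joint distributions of permutation statistics and the parabolic cylinder functions, arXiv:1809.07465.

\bibitem{HN} A. Hassen and H.D. Nguyen, Hypergeometric zeta functions, arXiv:math/0509637.

\bibitem{Hi} E. Hille, Oscillation theorems in the complex domain, Trans. Amer. Math. Soc. 23 (1922), 350--385.

\bibitem{Ho} L. H\"ormander, The Analysis of Linear Partial Differential Operators I, Springer, Berlin, 1983.

\bibitem{LMMZ} Z. Lin, J. Ma, S.-M. Ma and Y. Zhou, Weakly increasing trees on a multiset, Adv. in Appl. Math. 129 (2021), 102206.

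\bibitem{Ma} S.-M. Ma, Derivative polynomials and enumeration of permutations by number of interior and left peaks, Discrete Math. 312 (2012), 405--412.

\bibitem{DLMF} F.W.J. Olver, D.W. Lozier, R.F. Boisvert and C.W. Clark (eds.), NIST Handbook of Mathematical Functions, Cambridge University Press, 2010.

\bibitem{SV} E.B. Saff and R.S. Varga, On the zeros and poles of Pad\'e approximants to $e^z$. III, Numer. Math. 30 (1978), 241--266.

\bibitem{So} A.D. Sokal, Chromatic roots are dense in the whole complex plane, Combin. Probab. Comput. 13 (2004), 221--261.

\bibitem{WZ} L. Wang and S. Zheng, Log-concavity for alternating Eulerian polynomials, arXiv:2611.23292.

\bibitem{WS} D. Warren and E. Seneta, Peaks and Eulerian numbers in a random sequence, J. Appl. Probab. 33 (1996), 101--114.

\end{thebibliography}

\end{document}
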